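# Teaching a deep network from an unknown initialization with the labels of $d+1$ inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether one sequence of training examples, fixed in advance, can lead stochastic gradient descent to a prescribed network when the initialization is random and never observed. This is the existence problem behind dataset distillation and machine teaching without feedback. We solve it for tanh networks on $\mathbb R^d$, $d\ge2$, with at least two hidden layers of arbitrary widths. For almost every set of $d+1$ inputs, the order and the labels of these inputs can be chosen so that training ends arbitrarily close to any target weights, up to the symmetries of the network, with probability arbitrarily close to one. No set of $d$ inputs has this property. The same inputs can reproduce any symmetry-respecting training procedure seed by seed, and can bring the law of the final weights close to any symmetric density in total variation. We also obtain the corresponding result for the neuron distribution of mean-field two-layer networks.

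**Keywords:** dataset distillation, machine teaching, stochastic gradient descent, ensemble controllability, total variation.

## 1 Introduction

A trained network depends both on its data and on the random weights from which training starts. Given examples $(x_{a_t},y_t)$, stochastic gradient descent (SGD) with the square loss computes
$$\theta_t=\theta_{t-1}-\eta\,\big(f_{\theta_{t-1}}(x_{a_t})-y_t\big)\,\nabla_\theta f_{\theta_{t-1}}(x_{a_t}),\qquad t=1,\dots,T. \tag{1}$$
The examples thus determine a map $S:\theta_0\mapsto\theta_T$. If $\theta_0$ has law $\mu$, the trained weights have law $S_\#\mu$.

Dataset distillation [27] and iterative machine teaching [17] design the examples so that (1) produces a desired model. When $\theta_0$ is known, this is a control problem for one trajectory. When it is random and unobserved, the same examples must steer a continuum of trajectories. Wang et al. [27] formulated distillation in this second setting and analyzed linear regression, where an arbitrary initialization requires as many inputs as there are features. For a linear model this is also the number of parameters. For a deep network the two numbers are far apart, and it is not clear that any set of inputs suffices. We ask:

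*Can one sequence of examples teach a prescribed deep network to a randomly initialized learner, and how many distinct inputs does it need?*

*Related work. Dataset distillation.* Practical methods optimize synthetic inputs [27], optimize only the labels of fixed inputs [4], or match weight trajectories [5]. Guarantees are known for generalized linear models and kernel regression [10, 20]. Kinoshita et al. [13] analyze distillation for two-layer networks on tasks with low-dimensional structure. We know of no guarantee for arbitrary target weights of a deep network in which all layers are random and trained.

*Machine teaching.* The teachers of [16, 17] observe the learner's state, and so does the omniscient label-synthesis teacher of [19]. The black-box teacher of [18] estimates the state through queries. For version-space learners with an unknown hypothesis class, Dasgupta et al. [7] show that a teacher without interaction may need essentially the whole input space.

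*Controllability.* Lie brackets of per-example gradients have been used to find conservation laws [21] and to classify the invariant manifolds of two-layer networks [28]. These works concern one trajectory and allow all inputs. Control of many states by a common signal is studied in [1, 2, 6]. Control of every finite ensemble does not by itself give control of a distribution [3, Prop. 4.2].

*Our contributions.* We answer the question positively and show that the least number of inputs is exactly $d+1$, whatever the depth and widths. The inputs need not be designed, and they do not depend on the target or on the accuracy. The result concerns existence: we do not bound the number of steps or the size of the labels.

Two of our tools have earlier sources. Polynomials in Lie brackets that act as multiplication by a function are due to Razmyslov [25], and we include a proof of the version we need. Distinguishing neurons by the poles of tanh goes back to Fefferman [8]; see also [26].

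*Notation.* We write $[n]=\{1,\dots,n\}$, $\tilde x=(x,1)$ and $G_{ab}=\tilde x_a\cdot\tilde x_b$. The $m$-jet of a vector field at a point is its Taylor polynomial of degree $m$. The norm $\|\cdot\|_{C^k(K)}$ is the supremum on $K$ of all derivatives of order at most $k$, and $|\mu-\nu|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. Unless we say otherwise, analytic means real-analytic.

## 2 Setup and main results

Fix $d\ge2$ and widths $n_1,\dots,n_L$. The network is
$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\tanh z^l\quad(l\in[L]),\qquad f_\theta(x)=u\cdot h^L .$$
Its parameter $\theta=(W^1,b^1,\dots,W^L,b^L,u)$ ranges over $\Theta=\mathbb R^p$. The entries of the $W^l$ and of $u$ are called weights, and $\Theta_0$ is the subspace where all biases vanish. We put $\delta^l=\partial f/\partial b^l$, so that $\partial f/\partial W^l=\delta^l(h^{l-1})^\top$.

Throughout, **either $L\ge2$, or the network is a single neuron** ($L=n_1=1$). The second case is used for mean-field networks.

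Let $\Gamma$ be the finite group of orthogonal maps of $\Theta$ generated by permuting the neurons of a hidden layer and by negating the bias and all incoming and outgoing weights of a neuron. Since $f_{\gamma\theta}=f_\theta$, every run of (1) is *equivariant*: $S(\gamma\theta)=\gamma S(\theta)$ for $\gamma\in\Gamma$.

A *pool* is a tuple of inputs $(x_1,\dots,x_n)$. A *schedule* is a finite sequence of pairs $(a_t,s_t)\in[n]\times\mathbb R$. We denote by $S_\eta$ the map $\theta_0\mapsto\theta_T$ given by (1) with constant learning rate $\eta$ and labels $y_t=s_t/\eta$.

For a $\Gamma$-invariant open set $U\subset\Theta$, let $\mathrm{Diff}_\Gamma(U)$ consist of the time-one maps of smooth, time-dependent, equivariant vector fields with compact support in $U$.

**Definition 2.1 (Universal pool).** A pool is *universal* if there is a connected $\Gamma$-invariant open set $U\subset\Theta$ with the following properties.

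1. $U$ has full measure both in $\Theta$ and in $\Theta_0$, and $\Gamma$ acts freely on it.
2. For every $\Psi\in\mathrm{Diff}_\Gamma(U)$, compact $K\subset U$, $k\ge0$ and $\varepsilon>0$, some schedule satisfies $\|S_\eta-\Psi\|_{C^k(K)}<\varepsilon$ for all sufficiently small $\eta>0$.

**Definition 2.2 (Standard initialization).** A probability measure is a *standard initialization* if it has a density on $\Theta$ or on $\Theta_0$.

This covers Gaussian and uniform weights of any scale, with random or zero biases.

**Maps.** Section 3 shows that almost every pool of $d+1$ inputs is universal (Theorem 3.1).

**Random initializations.** Section 4 shows that a universal pool reproduces any equivariant training procedure (Theorem 4.1) and teaches any target (Corollary 4.2), and that $d$ inputs are too few (Proposition 4.3). It then treats total variation, for deep networks (Theorem 4.4) and for mean-field networks (Theorem 4.5).

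Section 5 discusses the scope of these results. The proofs are in Appendices A–C.

## 3 Approximation of maps

**Theorem 3.1.** *Lebesgue-almost every pool of $d+1$ inputs is universal.*

As $\eta\to0$, a step of a schedule tends to $\mathrm{id}+s_tV_{a_t}$, where
$$V_a(\theta)=\nabla_\theta f_\theta(x_a).$$
We therefore have to show that the Lie algebra generated by these $d+1$ fields is dense among the equivariant fields on $U$. We first reduce this to a condition at pairs of points.

### 3.1 A criterion at two points

**Definition 3.2.** A Lie algebra $\mathfrak g$ of vector fields is *full at $\theta$* if every jet at $\theta$, of every order, is the jet of an element of $\mathfrak g$. It *separates $\theta$ from $\theta'$* if, for every $m$, some $Y\in\mathfrak g$ has zero $m$-jet at $\theta'$ and satisfies $Y(\theta)\ne0$.

**Proposition 3.3.** *Let $\mathfrak g$ be a Lie algebra of analytic vector fields on $\mathbb R^p$, and let $R$ be the algebra of analytic functions $r$ with $r\mathfrak g\subset\mathfrak g$. If $\mathfrak g$ is full at $\theta$, then:*

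1. *some $r_1,\dots,r_p\in R$ are local coordinates at $\theta$;*
2. *$\mathfrak g$ separates $\theta$ from $\theta'$ if and only if $r(\theta)\ne r(\theta')$ for some $r\in R$;*
3. *there is an analytic function on $\mathbb R^p$, nonzero at $\theta$, such that $\mathfrak g$ is full wherever this function is nonzero.*

A Stone–Weierstrass theorem can then be applied to $R$. Proving density by finding a module inside a Lie algebra is a familiar strategy in complex geometry [12].

### 3.2 Generic pools

**Proposition 3.4.** *For almost every pool of $d+1$ inputs, let $\mathfrak g=\mathrm{Lie}(V_1,\dots,V_{d+1})$ and let $U$ be the set where $\mathfrak g$ is full. Then $U$ is open, connected, and of full measure in $\Theta$ and in $\Theta_0$. Moreover, $\mathfrak g$ separates $\theta$ from $\theta'$ whenever $\theta,\theta'\in U$ and $\theta'\notin\Gamma\theta$.*

The proof has four steps.

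- **(S1) Transcendence.** We train on $x_b$ and observe the network on $x_a$. For all but countably many values of $G_{ab}$, the activations on $x_a$ are transcendental over the functions that describe the training flow.
- **(S2) Splitting.** At the level of jets, this allows us to split $V_a$ into the contributions of single neurons. It also separates inequivalent networks.
- **(S3) Generation.** These contributions generate all jets.
- **(S4) Uniformity.** The exceptional values in (S1) depend on the two networks. The first two inputs reduce all pairs of networks to a countable list, which the other inputs handle simultaneously.

## 4 Random initializations

### 4.1 Teaching without feedback

**Theorem 4.1.** *Fix a universal pool, a standard initialization $\mu$, an equivariant Borel map $H:\Theta\to\Theta$ and $\varepsilon>0$. There is a schedule such that, for all sufficiently small $\eta$,*
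$$\mu\{\theta:\ \|S_\eta(\theta)-H(\theta)\|>\varepsilon\}<\varepsilon .$$

For example, $H(\theta)$ may be the result of training from $\theta$ on an arbitrary dataset, by gradient descent or Adam with a fixed batch order. The labels of $d+1$ unrelated inputs then reproduce the outcome of that training, weight by weight, for most seeds. We can also make the outcome independent of the seed.

**Corollary 4.2.** *Fix a universal pool, a standard initialization $\mu$, a target $\theta_\star\in\Theta$ and $\varepsilon>0$. There is a schedule such that, for all sufficiently small $\eta$,*
$$\mu\{\theta:\ \operatorname{dist}(S_\eta(\theta),\Gamma\theta_\star)\le\varepsilon\}>1-\varepsilon. \tag{2}$$

Every element of $\Gamma\theta_\star$ computes $f_{\theta_\star}$, so the learned function can be made uniformly close to the target on any compact set. The number of inputs is optimal.

**Proposition 4.3.** *Fix a pool of at most $d$ inputs, a standard initialization and any target. The supremum over all schedules and learning rates of the probability in (2) tends to zero as $\varepsilon\to0$.*

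### 4.2 Total variation

**Theorem 4.4.** *Fix a universal pool, $\Gamma$-invariant probability measures $\mu,\nu$ with densities on $\Theta$, and $\varepsilon>0$. There is a schedule such that $|(S_\eta)_\#\mu-\nu|_{\rm TV}<\varepsilon$ for all sufficiently small $\eta$.*

If $\mu$ is invariant, then so is $(S_\eta)_\#\mu$, so the invariance of $\nu$ is necessary. One admissible $\nu$ is the Bayesian posterior for any dataset under a centered isotropic Gaussian prior. Independent runs of SGD on one schedule then give independent posterior samples, each up to error $\varepsilon$.

Finally, consider the two-layer network $\frac1m\sum_{i=1}^m\phi_x(\theta_i)$, where $\phi_x(w,b,u)=u\tanh(w\cdot x+b)$, trained with learning rate $m\eta$. For independent initial neurons of law $\mu_0$, its mean-field dynamics (cf. [23]) are
$$\mu_t=\Big(\mathrm{id}-\eta\Big(\int\phi_{x_{a_t}}\,d\mu_{t-1}-y_t\Big)\nabla\phi_{x_{a_t}}\Big)_\#\mu_{t-1}. \tag{3}$$

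**Theorem 4.5.** *Almost every pool of $d+1$ inputs has the following property. Let $\mu_0$ and $\nu$ have even densities on $\mathbb R^{d+2}$, with $\int|u|\,d\mu_0<\infty$, and let $\varepsilon>0$. There is a schedule such that (3), with $y_t=s_t/\eta$, gives $|\mu_T-\nu|_{\rm TV}<\varepsilon$ for all sufficiently small $\eta$.*

## 5 Discussion

### 5.1 What the number of inputs measures

Once labels may vary during training, the number of distinct inputs says nothing about the complexity of what is taught. For the same reason, no property of the trained weights can be certified by inspecting generic training inputs alone, unless it holds on a dense set of weights. The information is carried by the labels, which in our construction are real, numerous and large. Quantitative bounds on the schedule, bounded labels, and a learning rate fixed before the accuracy all remain open.

### 5.2 Other architectures

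Proposition 3.3 applies to any analytic model. Its hypotheses are verified here only for tanh networks with scalar output and no output bias. We also do not cover one hidden layer of fixed width $n_1\ge2$, where the fields $V_a$ move the neurons independently and fullness fails. That case, like a random output bias, would require the term $f_\theta\nabla f_\theta$ in (1), which our schedules make negligible.

## Appendix A. Preliminary results

### A.1 Flows and jets

Along the flow of $V_a$, the vector $u$ grows at most linearly and $|f|\le\|u\|_1$. Since $\frac d{dt}f=\|\dot\theta\|^2$, trajectories stay bounded on bounded time intervals. The flows are therefore complete.

**Lemma A.1.** *Let $\mathfrak g$ be generated by finitely many complete analytic fields on a Euclidean space, and call a finite composition of their flows a move.*

1. *Moves carry the joint $m$-jets of $\mathfrak g$ at a tuple of points onto those at the image tuple. In particular, they preserve fullness and separation.*
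2. *Any two points of a connected open set on which $\mathfrak g$ is full are related by a move.*
3. *If $\mathfrak g$ is full at $\theta$ and $\theta'$, some move takes both points outside any given null set.*

*Proof.* Let $\Phi_t$ be the flow of a generator $V$, and let $Y\in\mathfrak g$. The joint jet of $\Phi_t^*Y=(D\Phi_t)^{-1}Y\circ\Phi_t$ is analytic in $t$. Its derivatives at $t=0$ are the jets of $\operatorname{ad}_V^jY\in\mathfrak g$, so it remains in the finite-dimensional space of jets of $\mathfrak g$. Applying this also to $-t$ proves 1.

Part 2 is the Chow–Rashevskii theorem. In its standard form [11, Chs. 2–3], it also gives, for each of $\theta,\theta'$, a word of generators whose endpoint is a submersive function of the flow times at some time vector. Concatenate the two words. Both endpoint maps are analytic, hence submersive almost everywhere, so preimages of null sets are null. This proves 3. ∎

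**Lemma A.2.** *Let $Y\in\mathrm{Lie}(V_1,\dots,V_n)$. On any compact set where it is defined, the time-$t$ flow of $Y$ is a $C^k$ limit of compositions of maps $\mathrm{id}+sV_a$, for every $k$.*

*Proof.* Suppose that $A_s=\mathrm{id}+sY+o(s)$ in $C^k_{\rm loc}$ as $s\downarrow0$. The induced maps on $k$-jets form a consistent one-step scheme for the equation of $Y$ together with its variational equations. Hence $(A_{t/j})^j$ converges in $C^k$ to the flow as $j\to\infty$.

Apply this to $\mathrm{id}\pm sV_a$, to $\Phi^Y_s\circ\Phi^Z_s$, and to the group commutator of $\Phi^Y_{\sqrt s}$ and $\Phi^Z_{\sqrt s}$. Approximable maps are closed under composition and limits. Thus the fields whose flows are approximable for both signs of time form a Lie algebra containing the $V_a$. ∎

### A.2 Brackets that act by multiplication

The next lemma is due to Razmyslov [25]. For the derivative count in Step 2, see also [14].

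**Lemma A.3.** *For each $p$ there is a multilinear noncommutative polynomial $P$ such that, for all smooth fields on $\mathbb R^p$,*
$$P(\operatorname{ad}Y_1,\dots,\operatorname{ad}Y_m)Z=\chi(Y_1,\dots,Y_m)\,Z .$$
*Here $\chi$ is a scalar multilinear expression in the $m$-jets of the $Y_i$, and it is not identically zero.*

*Proof.* Put $N=p^2+2p=\dim\mathfrak{sl}_{p+1}$.

**Step 1.** We construct a multilinear polynomial $Q$ whose variables split into groups of size $N$, which alternates in each group, and which takes a nonzero scalar value in the adjoint representation of $\mathfrak{sl}_{p+1}(\mathbb R)$.

Work first on $\mathfrak s=\mathfrak{su}(p+1)$, with a basis $e=(e_1,\dots,e_N)$ orthonormal for $-\operatorname{tr}(\operatorname{ad}x\operatorname{ad}y)$. The matrices $\operatorname{ad}e_i$ are linearly independent. For suitable matrix units $A_i$, the sum
$$\sum_{\sigma}\operatorname{sgn}(\sigma)\,A_0\operatorname{ad}e_{\sigma(1)}A_1\cdots\operatorname{ad}e_{\sigma(N)}A_N$$
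is therefore nonzero, because its only possibly nonzero entry is any chosen $N\times N$ minor of their coordinates. By Burnside's theorem, products of the $\operatorname{ad}e_i$ span $\operatorname{End}\mathfrak s$. Expanding the $A_i$ gives a multilinear polynomial $F(x_1,\dots,x_N;y_1,\dots,y_j)$, alternating in $x$, which does not vanish on $\operatorname{ad}\mathfrak s$.

Let $F^*$ be $F$ with all words reversed, so that it evaluates to $\pm F^\top$. Set $B=F^*(x';y')F(x;y)$. Put $x=x'=e$ and sum over all tuples $y=y'$ of basis vectors. The result $\pm\sum F^\top F$ is nonzero and commutes with the adjoint group, so it is a nonzero scalar.

We now express these sums by alternation. For one pair of variables $(y_i,y_i')$, introduce new groups $v,v'$ of $N$ variables and replace $B(y_i,y'_i)$ by
$$\sum_{\sigma,\rho}\operatorname{sgn}(\sigma\rho)\,B(v_{\sigma(1)},v'_{\rho(1)})\prod_{k=2}^N\operatorname{tr}\big(\operatorname{ad}v_{\sigma(k)}\operatorname{ad}v'_{\rho(k)}\big).$$
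At $v=v'=e$ this equals $\pm(N-1)!\sum_kB(e_k,e_k)$. Each trace can be removed using the identity
$$\operatorname{tr}(A)\,B(x_1,\dots,x_N)=\sum_kB(x_1,\dots,Ax_k,\dots,x_N),$$
which holds for alternating $N$-linear maps on $\mathfrak s$. Here $Ax_k$ is a double bracket, so the right side is again a multilinear polynomial with the same alternations.

Treating all pairs gives $Q$, with integer coefficients. On $\mathfrak s$ it equals a nonzero scalar times the product of the determinants of its groups. This identity passes to the complexification, and hence to $\mathfrak{sl}_{p+1}(\mathbb R)$.

**Step 2.** Let $Q$ have $m$ variables. The components of $Q(\operatorname{ad}Y_1,\dots,\operatorname{ad}Y_m)Z$ are constant-coefficient combinations of terms
$$\partial^\beta Z^{j}\prod_{i=1}^m\partial^{\alpha_i}Y_i^{j_i},\qquad |\beta|+\sum_i|\alpha_i|=m .$$
By alternation, the pairs $(\alpha_i,j_i)$ within a group are distinct in every term that occurs. Only $p$ pairs have order zero and only $p^2$ have order one. Each group therefore uses at least $p^2+2p=N$ derivatives, which forces $\beta=0$. Thus $Q$ acts by multiplication by a matrix function.

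The projective vector fields on $\mathbb R^p$ form a copy of $\mathfrak{sl}_{p+1}(\mathbb R)$ that contains the constant fields. By Step 1, one value of this matrix function is a nonzero multiple of the identity.

**Step 3.** The span of the values of the matrix function at a given point is invariant under conjugation by $GL_p$. It therefore consists either of the scalars or of all matrices. In the first case take $P=Q$. In the second, take a multilinear polynomial whose values on $p\times p$ matrices are scalar and not all zero [9], and substitute copies of $Q$ in disjoint variables. ∎

### A.3 Independence of activations

In this subsection, a *differential field* is a field of meromorphic germs at $t=0$ that contains $\mathbb C$ and is closed under $d/dt$. We use the Kolchin–Ostrowski theorem [15]: if nonzero germs $\xi_1,\dots,\xi_r$ satisfy $\xi_i'/\xi_i\in\mathbb K$ and are algebraically dependent over the differential field $\mathbb K$, then $\prod\xi_i^{\nu_i}\in\mathbb K$ for some $\nu\in\mathbb Z^r\setminus\{0\}$.

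**Lemma A.4.** *Let $\mathbb K$ be a differential field, and let $z_1,\dots,z_m\in\mathbb K$ be analytic, real for real $t$, and distinct up to sign. Suppose that each $e^{z_k}$ is transcendental over $\mathbb K$.*

1. *The germs $1$ and $\tanh^{(j)}z_k$, for $j\ge0$ and $k\in[m]$, are linearly independent over $\mathbb K$.*
2. *Let $g=c_0+\sum c_k\tanh z_k$, with analytic coefficients in $\mathbb K$ and $c_1,\dots,c_m$ not all zero. Then $e^g$ is transcendental over $\mathbb K(e^{2z_1},\dots,e^{2z_m})$.*

*Proof.* We may replace $\mathbb K$ by its algebraic closure within the meromorphic germs. The quotient of $\sum_k\mathbb Zz_k$ by the subgroup of those $z$ with $e^z\in\mathbb K$ is then torsion-free. Choose representatives $y_1,\dots,y_r$ of a basis. The germs $\xi_i=e^{2y_i}$ are algebraically independent over $\mathbb K$, and $e^{2z_k}\in\mathbb K^\times\xi^{\nu_k}$ with $\nu_k\in\mathbb Z^r\setminus\{0\}$. Let $q_k\ge1$ be the greatest common divisor of the entries of $\nu_k$.

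Given a nonempty $I\subset[m]$, choose $k\in I$ with $q_k$ maximal. Change the basis so that $\nu_k=(q_k,0,\dots,0)$. Then $\zeta=e^{2z_k/q_k}$ lies in $\mathbb K^\times\xi_1$, and
$$\varpi=\zeta-e^{i\pi/q_k}$$
is prime in the Laurent ring $\mathbb K[\xi^{\pm1}]$. It divides $1+e^{2z_k}=1+\zeta^{q_k}$ exactly once.

Suppose that it divides $1+e^{2z_j}$ for some $j\in I$. Then $e^{2z_j}=c\,\zeta^q$ with $c\in\mathbb K$, $|q|=q_j\le q_k$ and $c\,e^{i\pi q/q_k}=-1$. Since $c$ is positive for real $t$, we get $c=1$ and $q=\pm q_k$. Hence $z_j=\pm z_k$, that is, $j=k$.

Thus $\tanh z_k$ has a simple pole along $\varpi$, and the other $\tanh z_j$, $j\in I$, have none. Since $\tanh^{(j)}$ is a polynomial of degree $j+1$ in $\tanh$, part 1 follows by taking for $I$ the indices that occur in a relation.

For part 2, take $I=\{k\ge1:c_k\ne0\}$, so that $g$ has a simple pole along $\varpi$. Differentiation preserves the Laurent ring, and $\varpi'=2z_k'\zeta/q_k$ is a unit. Hence $g'$ has a double pole, whereas logarithmic derivatives of elements of $\mathbb K(\xi)$ have at most simple poles. No nonzero integer power of $e^g$ therefore lies in $\mathbb K(\xi)$, and the Kolchin–Ostrowski theorem concludes. ∎

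**Lemma A.5.** *Consider finitely many networks whose parameters and first-layer preactivations are real-analytic germs in a differential field $\mathbb K_0$. Suppose that in each network:*

- *the $z^1_i$ are distinct up to sign, and each $e^{z^1_i}$ is transcendental over $\mathbb K_0$;*
- *for $l\ge2$, the entries of $W^l$ are nonzero and the rows of $(W^l,b^l)$ are distinct up to sign.*

*Let $\mathbb K_l$ be generated over $\mathbb K_{l-1}$ by the $e^{2z^l_k}$ of all the networks. Then, in each network and layer, the preactivations are distinct up to sign. If $z_1,\dots,z_m$ represent up to sign the layer-$l$ preactivations of all the networks, then $1$ and the $\tanh^{(j)}z_k$ are linearly independent over $\mathbb K_{l-1}$.*

*Proof.* Induct on $l$, applying Lemma A.4 to the representatives. Part 1 gives the independence, and shows that distinct rows give distinct preactivations in layer $l+1$. Part 2 gives the transcendence needed in that layer. ∎

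## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 3.3

The expression $\chi$ of Lemma A.3 commutes with affine changes of coordinates, and its values on $\mathfrak g$ belong to $R$.

For 1, take smooth fields with $\chi\neq0$ at some point, and cut off $Y_1$ outside a neighborhood of that point. Then $\chi$ is nonconstant, so $d\chi\ne0$ somewhere. After an affine change of coordinates, $d\chi(\theta)$ is any prescribed nonzero covector. By fullness, we may replace the $Y_i$ by elements of $\mathfrak g$ with the same $(m+1)$-jets at $\theta$.

For 2, suppose that $r(\theta)\ne r(\theta')$. Then the fields $(r-r(\theta'))^jY$, with $Y\in\mathfrak g$ and $Y(\theta)\ne0$, give separation.

Conversely, let $Y\in\mathfrak g$ have zero $(m+1)$-jet at $\theta'$ and $Y(\theta)\ne0$. Choose $Y_i\in\mathfrak g$ with $\chi(Y_1,\dots,Y_m)(\theta)\ne0$. Straightening $Y$ solves $[Y,Z]=Y_1$ near $\theta$. Replace $Z$ by an element of $\mathfrak g$ with the same $(m+1)$-jet. Then $\chi([Y,Z],Y_2,\dots,Y_m)$ is nonzero at $\theta$ and zero at $\theta'$.

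For 3, choose $Z_1,\dots,Z_p\in\mathfrak g$ independent at $\theta$. Wherever $\det(dr_1,\dots,dr_p)\det(Z_1,\dots,Z_p)\ne0$, combinations of the $Z_j$ with coefficients polynomial in the $r_i$ realize all jets. ∎

### B.2 Jets of the training fields

Call $\theta$ *regular for $x$* if:

- the entries of $W^2,\dots,W^L,u$ are nonzero and have distinct absolute values;
- the entries of $\delta^1(\theta,x)$ are nonzero and have distinct absolute values;
- all activations $h^l_k(\theta,x)$, $l\ge1$, are nonzero.

Regularity fails only on the zero set of an analytic function of $(\theta,x)$. This function is not identically zero even on $\Theta_0\times\mathbb R^d$: take a positive input, small positive first-layer weights, and generic positive weights above.

A Lie algebra *resolves $x$ at $\theta$* if its jets at $\theta$ include those of all the fields
$$\nabla\big(c\,\varphi(z)\big),\qquad \varphi(z)\nabla z. \tag{4}$$
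Here $z=z^l_k(\cdot,x)$ is the preactivation of any hidden neuron, $c$ is any outgoing weight of that neuron, and $\varphi$ is any polynomial. We write $e_c$ for the constant field in the direction of the coordinate $c$.

**Lemma B.1.** *Let $\theta,\theta'$ be regular for $x_b$. There is a countable set $C\subset\mathbb R$ such that, for every $x_a$ with $G_{ab}\notin C$, the algebra $\mathfrak a=\mathrm{Lie}(V_a,V_b)$ has the following properties.*

1. *It resolves $x_a$ at $\theta$.*
2. *Either it separates $\theta$ from $\theta'$, or there is $\gamma\in\Gamma$ such that $\theta$ and $\gamma\theta'$ have the same parameters above the first layer and the same values of $z^1(x_a)$ and $z^1(x_b)$.*

*The set $C$ is unchanged when vectors orthogonal to $\tilde x_b$ are added to the rows of $(W^1,b^1)$ in $\theta$ or $\theta'$.*

*Proof.* **Step 1.** Let $\Phi_t$ be the flow of $V_b$, with trajectories $\theta(t)$ and $\theta'(t)$. Let $\mathbb K_0$ be generated over $\mathbb C$ by the components of all $\partial^\alpha\Phi_t$, $|\alpha|\ge0$, at $\theta$ and $\theta'$, and by the activations on $x_b$ along both trajectories. The variational equations show that $\mathbb K_0$ is a differential field. It has countable transcendence degree. The translations in the statement commute with $\Phi_t$ and leave $\mathbb K_0$ unchanged.

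Along the flow,
$$z^1_i(\theta(t),x_a)=z^1_i(\theta,x_a)+G_{ab}\big(b^1_i(t)-b^1_i(0)\big),\qquad \dot b^1_i(0)=\delta_i^1(\theta,x_b)\ne0. \tag{5}$$
For rationally independent numbers $G$, the germs $e^{Gb^1_i(t)}$ are algebraically independent over $\mathbb C$. So only countably many real $G$ make such a germ algebraic over $\mathbb K_0$. Let $C$ collect these values for both networks, and note that $0\in C$. For $G_{ab}\notin C$, regularity shows that Lemma A.5 applies to both trajectories with input $x_a$.

**Step 2.** Let $\tau$ be a linear functional on jets of finite order at $\theta$, and put $\tau_t(Y)=\tau(\Phi_t^*Y)$. This is a combination of derivatives of $Y$ at $\theta(t)$, with coefficients in $\mathbb K_0$. For a neuron $z$ of layer $l$, evaluated on $x_a$, and any analytic $\varphi$, the chain rule gives
$$\tau_t\big(\nabla(c\,\varphi(z))\big)=\sum_j\alpha_j(t)\,\varphi^{(j)}\big(z(\theta(t))\big), \tag{6}$$
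where the $\alpha_j\in\mathbb K_{l-1}$ do not depend on $\varphi$.

Let $\mathfrak k$ be the Lie algebra of analytic fields whose jets at every $\theta(t)$ are jets of $\mathfrak a$. By Lemma A.1, a field $Y$ is in $\mathfrak k$ exactly when $\tau_t(Y)\equiv0$ for all $\tau$ annihilating $\mathfrak a$.

Suppose that $\nabla g\in\mathfrak k$, where $g=c_0+\sum_kc_k\tanh z^l_k$ is the output or a preactivation of layer $l+1$. Apply (6) with $\varphi=\tanh$ to each summand. By Lemma A.5, all the coefficients $\alpha_j$ vanish. Hence $\nabla(c_k\varphi(z_k^l))\in\mathfrak k$ for every polynomial $\varphi$. The choice $\varphi=1$ gives $e_{c_k}\in\mathfrak k$, and then
$$\big[e_{c_k},\nabla(c_k\varphi(z^l_k))\big]=\varphi'(z^l_k)\nabla z^l_k\in\mathfrak k .$$
In particular $\nabla z_k^l\in\mathfrak k$. Starting from $g=f_\theta(x_a)$ and descending through the layers proves 1.

**Step 3.** Suppose that some $z^L_k(\theta(t),x_a)$ differs, up to sign, from every last-layer preactivation along $\theta'(t)$. Let $(\tau,\tau')$ annihilate the joint $m$-jets of $\mathfrak a$ at $(\theta,\theta')$. Then $\tau_t(V_a)+\tau'_t(V_a)\equiv0$. By Lemma A.5, the coefficients in (6) for this neuron vanish, so $\tau(e_{u_k})=0$. By duality, some element of $\mathfrak a$ has the $m$-jet of $e_{u_k}$ at $\theta$ and zero $m$-jet at $\theta'$. This is separation.

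Otherwise, after applying an element of $\Gamma$ to $\theta'$, the last-layer preactivations on $x_a$ agree as germs. Expand them in the activations of layer $L-1$. Since all weights are nonzero, Lemma A.5 shows that the neurons of that layer also match up to a signed permutation. After applying it, $W^L(t)$ and $b^L(t)$ agree. Continuing downward, $z^1(\cdot,x_a)$ and all $W^l,b^l$ with $l\ge2$ agree along the two trajectories.

If $L\ge2$, then $\dot b^2=\delta^2\ne0$ and $\dot W^2=\delta^2h^1(x_b)^\top$ agree at $t=0$. Hence $z^1(x_b)$ agrees, and so do all $z^l(x_b)$. Finally, $\dot b^L_k=u_k\tanh'z^L_k(x_b)$ shows that $u$ agrees.

For a single neuron, put $q=z^1(x_b)$. Then $\dot q=G_{bb}\,u/\cosh^2q$ and $\dot u=\tanh q$. The quantity $\omega=G_{bb}u^2-\cosh^2q$ is conserved, so
$$\dot q^2=G_{bb}\,(\omega+\cosh^2q)/\cosh^4q .$$
By (5), the two neurons have the same nonzero $\dot q$, so their values of $q$ differ by a real constant. The right side has poles exactly at $q\in i\pi(\mathbb Z+\frac12)$, which forces that constant to be zero. Then $u$ agrees as well. ∎

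For a set $A$ of input indices, let $E_A\subset\Theta$ be the subspace in which every row of $(W^1,b^1)$ lies in $\operatorname{span}\{\tilde x_a:a\in A\}$. For $a\in A$, the field $V_a$ and the fields (4) take values in $E_A$ and depend only on the orthogonal projection to $E_A$. We may thus regard them as fields on $E_A$.

**Lemma B.2.** *Let $1\in A$, let $\theta$ be regular for $x_1$, and suppose that $G_{1a}\ne0$ for all $a\in A$. If $\mathrm{Lie}(V_a:a\in A)$ resolves every $x_a$, $a\in A$, at $\theta$, then it is full on $E_A$ at the projection of $\theta$.*

*Proof.* Consider the elements of the algebra whose Taylor terms of degree less than $j$ vanish, and let $\mathfrak l_j$ be the space of their terms of degree $j$. Then $[\mathfrak l_1,\mathfrak l_j]\subset\mathfrak l_j$.

For a neuron $z$ and an input in $A$, put $v=\nabla z(\theta)\ne0$. By (4), $\mathfrak l_j$ contains $\xi\mapsto(v\cdot\xi)^jv$, so $vv^\top\in\mathfrak l_1$. The field $\nabla\big((c-c(\theta))(z-z(\theta))\big)$ shows that also $e_cv^\top+ve_c^\top\in\mathfrak l_1$.

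Suppose that $\mathfrak l_1$ contains $\mathfrak{gl}(F)=F\otimes F$ for a subspace $F\ne0$. We may adjoin a vector $w\notin F$ to $F$ in either of two cases:

- $ww^\top\in\mathfrak l_1$ and $w\not\perp F$;
- $wv^\top+vw^\top\in\mathfrak l_1$ for some nonzero $v\in F$.

Indeed, decompose the given matrix into eigenvectors for the bracket with the orthogonal projection onto $F$. This gives $w_1w_2^\top,\ w_2w_1^\top\in\mathfrak l_1$, where $0\ne w_1\in F$ and $w_2$ is the component of $w$ orthogonal to $F$. Together with $\mathfrak{gl}(F)$, they generate $\mathfrak{gl}(F+\mathbb Rw)$.

Start with $F=\mathbb R\nabla z^1_1(x_1)$. Whenever the gradient of a neuron is in $F$, adjoin the directions of its outgoing weights. For a single neuron, we then adjoin all $\nabla z^1_1(x_a)$, using $G_{1a}\ne0$.

For $L\ge2$, the component of $\nabla z^{l+1}_k(x_1)$ along $W^{l+1}_{k1}$ is $h^l_1(x_1)\ne0$. Going upward, we adjoin all these gradients. Next we adjoin every $\nabla z^1_i(x_a)$, because
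$$\nabla z^1_i(x_a)\cdot\nabla z^2_1(x_1)=W^2_{1i}\,\tanh'(z^1_i(x_1))\,G_{1a}\ne0 .$$
Now $F$ contains the first-layer part of $E_A$ and all higher weight directions. The gradients $\nabla z^l_k$ then give the bias directions, by induction on $l$.

Thus $\mathfrak l_1=\mathfrak{gl}(E_A)$, and each $\mathfrak l_j$ is invariant under $GL^+(E_A)$. It therefore contains $\xi\mapsto(\lambda\cdot\xi)^jw$ whenever $\lambda\cdot w>0$. These fields span all homogeneous fields of degree $j$. ∎

**Lemma B.3.** *No connected analytic hypersurface of $\Theta$ is everywhere tangent to $\nabla_\theta f_\theta(x)$ for all $x\in\mathbb R^d$.*

*Proof.* Suppose first that some weight $c$ vanishes on the hypersurface. Then $\partial f/\partial c$ vanishes on the whole hyperplane $\{c=0\}$. This is false when the input and all other parameters are positive.

Otherwise the hypersurface has a point at which all weights are nonzero and the rows of each $(W^l,b^l)$ are distinct up to sign, since the latter condition fails only in codimension at least two. Let $\lambda\ne0$ be a normal vector there. Let $x$ run along a generic line, and apply Lemma A.5 with $\mathbb K_0=\mathbb C(t)$. From
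$$0=\partial_\lambda f=\sum_k\big((\partial_\lambda u_k)\tanh z_k^L+u_k(\partial_\lambda z^L_k)\tanh'z^L_k\big)$$
we obtain $\partial_\lambda u=0$ and $\partial_\lambda z^L=0$. Repeating the argument downward shows that $\lambda$ vanishes above the first layer and that $\partial_\lambda z^1=0$ on generic lines. Hence $\lambda=0$, a contradiction. ∎

### B.3 Proof of Proposition 3.4

The set $U$ is open by Proposition 3.3(3). Let $\Pi$ be the orthogonal projection onto $E=E_{\{1,2\}}$, and put $\mathfrak h=\mathrm{Lie}(V_1,V_2)$.

**Step 1: the first two inputs.** Call $\theta$ *good* if it is regular for $x_1$ and $x_2$ and if $\mathfrak h$ resolves both inputs at $\theta$. This Borel condition depends on $\theta$ only through $\Pi\theta$. By Lemma B.1(1) and Fubini's theorem, for almost every $(x_1,x_2)$, almost all points of $\Theta$ and almost all points of $\Theta_0$ are good. Fix such inputs, distinct and nonzero, with $G_{12}\ne0$.

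Let $U_E\subset E$ be the open set where $\mathfrak h$ is full on $E$. By Lemma B.2, it contains the projections of all good points.

**Step 2: a countable list.** Choose a base point in each connected component of $U_E$. By Proposition 3.3(2), if $\mathfrak h$ does not separate a base point from $e'\in U_E$, then all multipliers of $\mathfrak h$ agree at the two points. By Proposition 3.3(1), such points $e'$ form a discrete, hence countable, set.

Use Lemma A.1(3) to move each of these countably many pairs, including the diagonal ones, to a pair of good points. Call the resulting list $\mathcal L$. By Lemma A.1(1) and (2), every pair in $U_E\times U_E$ that $\mathfrak h$ does not separate can be moved into $\mathcal L$ by the flows of $V_1,V_2$.

**Step 3: the other inputs.** For almost every $(x_3,\dots,x_{d+1})$, the vectors $\tilde x_a$ form a basis, and the numbers $G_{1a},G_{2a}$ with $a\ge3$ avoid the sets $C$ of Lemma B.1 for all pairs in $\mathcal L$. The conclusions of that lemma then hold for every pair in $\Theta\times\Theta$ that projects into $\mathcal L$.

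Let $\Pi\theta\in U_E$, and move $(\Pi\theta,\Pi\theta)$ into $\mathcal L$. At the new point $\mathfrak g$ resolves all inputs, so it is full by Lemma B.2. Hence $\Pi^{-1}(U_E)\subset U$, which proves the two assertions about measure.

Next let $\theta,\theta'\in U$, and suppose that $\mathfrak g$ does not separate $\theta$ from $\theta'$. Move both points into $\Pi^{-1}(U_E)$. Their projections are not separated by $\mathfrak h$, so we may further move these into $\mathcal L$.

Apply Lemma B.1(2) with $b=1$ and every $a\ge3$, and with $(a,b)=(3,2)$. The resulting elements $\gamma$ coincide, because by regularity only the identity fixes the parameters of $\theta$ above the first layer. So $\theta$ and $\gamma\theta'$ have the same $z^1(x_a)$ for all $a$, and therefore $\theta=\gamma\theta'$. Moves are equivariant bijections, so the original points also lie in one $\Gamma$-orbit.

**Step 4: connectedness.** By Proposition 3.3(3), $E\setminus U_E$ lies in the zero set of a nonzero analytic function $g$. At each zero of $g$, some derivative $\partial^\alpha g$ vanishes and has nonzero differential. Thus $\Theta\setminus U$ is covered by countably many connected analytic hypersurfaces $\Sigma_j$, each a component of a set $\{g_j=0,\ dg_j\ne0\}$ with $g_j$ analytic on $\Theta$. They depend only on $x_1,x_2$.

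By Lemma B.3 and analyticity in $x$, for almost every $x_3$ the function $V_3g_j$ is not identically zero on $\Sigma_j$, for any $j$. Its zero set $N_j\subset\Sigma_j$ is then covered by countably many submanifolds of codimension two in $\Theta$.

A trajectory of $V_3$ starting outside $U$ stays outside $U$. It therefore meets some $\Sigma_j$ at uncountably many times, so $g_j$ vanishes identically along it. It then lies in $N_j$ during an interval of times, which contains a rational time. Hence the closed set $\Theta\setminus U$ is covered by countably many submanifolds of codimension two, and $U$ is connected.

We have proved the conclusion for almost every $(x_1,x_2)$ and then almost every choice of the other inputs. To apply Fubini's theorem, note that the set of pools satisfying it is coanalytic, hence Lebesgue measurable. Indeed, fullness and separation are Borel conditions, and connectedness can be tested with rational polygons. By Proposition 3.3(3), the assertions about measure say that $U$ contains a rational point of $\Theta_0$. ∎

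### B.4 Proof of Theorem 3.1

Take $\mathfrak g$ and $U$ from Proposition 3.4. Elements of $\mathfrak g$ are equivariant and span the tangent space at each point of $U$. Hence $U$ is invariant, $\Gamma$ acts freely on it, and every $r\in R$ is invariant on it.

By Propositions 3.3 and 3.4, $R$ is a unital algebra of smooth functions on the manifold $U/\Gamma$ that separates points and whose differentials span every cotangent space. Nachbin's theorem [24] states that such an algebra is dense in $C^k_{\rm loc}(U/\Gamma)$ for every $k$.

Near an invariant compact subset of $U$, any smooth equivariant field can be written as $\sum_j\rho_jY_j$, with finitely many $Y_j\in\mathfrak g$ and smooth invariant $\rho_j$. To see this, choose spanning fields and take the coefficients of least norm. Approximating the $\rho_j$ by elements of $R$ shows that $\mathfrak g$ is dense in the equivariant fields on $U$, in every $C^k_{\rm loc}$.

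Now let $\Psi\in\mathrm{Diff}_\Gamma(U)$. Make its generating field piecewise constant in time, and approximate each piece in $C^{k+1}$ by an element of $\mathfrak g$ near the trajectories issued from $K$. By continuous dependence and Lemma A.2, $\Psi$ is a $C^k(K)$ limit of compositions of maps $\mathrm{id}+s_tV_{a_t}$. Fix one within $\varepsilon/2$ of $\Psi$. With labels $s_t/\eta$, the steps (1) are
$$\mathrm{id}+s_tV_{a_t}-\eta\,f_\theta(x_{a_t})\,V_{a_t},$$
so $S_\eta$ converges to this composition in $C^k(K)$ as $\eta\to0$. ∎

## Appendix C. Proofs of Section 4

Fix $U$ as in Definition 2.1. A *box* is a closed axis-parallel box with nonempty interior. A finite family of boxes in $U$ is *separated* if all their $\Gamma$-translates are pairwise disjoint.

**Lemma C.1.** *If $(Q_j)_{j\le N}$ and $(Q'_j)_{j\le N}$ are separated families, some $\Psi\in\mathrm{Diff}_\Gamma(U)$ maps each $Q_j$ affinely onto $Q_j'$.*

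*Proof.* The tuples in $U^N$ with distinct orbits form a connected open set, because we remove finitely many subspaces of codimension $p\ge2$. Shrink the $Q_j$ about their centers, carry the centers along a path in this set, and expand the boxes to the $Q'_j$. With enough shrinking, this is a smooth affine motion through separated families. Cut off its velocity near each box and extend it equivariantly. ∎

Let $\mu$ be a probability measure with $\mu(U)=1$. For $e\in\Theta$, the open set
$$D=\{\theta\in U:\ e\cdot\theta>e\cdot\gamma\theta\ \text{ for all }\gamma\ne\mathrm{id}\}$$
has disjoint translates. Since the action is free, Fubini's theorem gives $\mu(\Gamma D)=1$ for almost every $e$. We fix such an $e$. Disjoint boxes in $D$ are separated.

*Proof of Theorem 4.1.* The event in question is invariant, so we may average $\mu$ over $\Gamma$. By Lusin's theorem and a fine grid, there are disjoint boxes $Q_j\subset D$ and points $c_j$ such that, outside a subset of $D$ of measure less than $\varepsilon/|\Gamma|$, each $\theta\in D$ lies in some $Q_j$ and satisfies $\|H(\theta)-c_j\|<\varepsilon/3$.

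Since $U$ is dense, there is a separated family $(Q'_j)$ with $Q_j'$ contained in the ball of radius $\varepsilon/3$ about $c_j$. Take $\Psi$ from Lemma C.1 and approximate it within $\varepsilon/3$ on $\bigcup Q_j$. Equivariance gives the same estimate on each translate of $D$. ∎

*Proof of Corollary 4.2.* Apply Theorem 4.1 with $H=\gamma\theta_\star$ on $\gamma D$ and $H=0$ outside $\Gamma D$. ∎

*Proof of Proposition 4.3.* Choose a unit vector $v\in\mathbb R^{d+1}$ orthogonal to all $\tilde x_a$. Its first $d$ coordinates are not all zero. The inner product of $v$ with the first row of $(W^1,b^1)$ is unchanged by (1), and has an atomless law under $\mu$. The event in (2) forces it to lie within $\varepsilon$ of a finite set determined by $\Gamma\theta_\star$. The probability of this does not depend on the run and tends to zero with $\varepsilon$. ∎

*Proof of Theorem 4.4.* Choose $D$ for both measures, and normalize their restrictions to $D$. Approximate these in total variation by mixtures of uniform laws on disjoint boxes in $D$, with positive weights $(\alpha_i)$ and $(\beta_j)$. Slice the boxes of both mixtures into slabs of masses $\alpha_i\beta_j$, and shrink the slabs slightly. We obtain separated families $(Q_j)$ and $(Q_j')$ with the same weights, whose symmetrized mixtures are within $\varepsilon/3$ of $\mu$ and $\nu$.

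Take $\Psi$ from Lemma C.1. We pass from $C^1$ approximation to total variation as in [3, Lemma A.8]. If $S\to\Psi$ in $C^1(Q_j)$, then $S$ is eventually injective on $Q_j$, because $Q_j$ is convex and $\Psi$ is affine there. The image of the uniform law has density at most $(1+o(1))/|Q'_j|$ and is supported within distance $o(1)$ of $Q_j'$. It therefore converges in total variation to the uniform law on $Q_j'$.

Pushforward does not increase total variation. Hence every equivariant $S$ sufficiently close to $\Psi$ in $C^1(\bigcup Q_j)$ satisfies $|S_\#\mu-\nu|_{\rm TV}<\varepsilon$. Universality provides a schedule for which $S_\eta$ is that close. ∎

*Proof of Theorem 4.5.* Apply Theorem 3.1 to a single neuron, for which $\Gamma=\{\pm\mathrm{id}\}$ and $V_a=\nabla\phi_{x_a}$. By the preceding proof, there is a schedule such that every odd map sufficiently close in $C^1_{\rm loc}$ to the composition of the maps $\mathrm{id}+s_tV_{a_t}$ pushes $\mu_0$ within $\varepsilon$ of $\nu$.

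Recursion (3) composes the same maps with $s_t$ replaced by $s_t-\eta\int\phi_{x_{a_t}}d\mu_{t-1}$. Put $M_t=\int|u|\,d\mu_t$. The integral is bounded in absolute value by $M_{t-1}$, and $M_t\le(1+\eta)M_{t-1}+|s_t|$. The coefficients thus converge to $s_t$ as $\eta\to0$, and the compositions converge in $C^1_{\rm loc}$. ∎
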